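# Strong Convergence with Rates Governed by Gelfand Numbers for Split Feasibility, Equilibrium and Monotone Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a solvable system consisting of a generalized mixed equilibrium problem, finitely many monotone inclusions with Lipschitz forward operators, and constraints $Sx=T_jSx$. The mappings $T_j$ are demimetric and demiclosed, and $S\neq0$ is a bounded linear operator from a 2-uniformly convex, uniformly smooth Banach space into a smooth Banach space. Oyewole, Jolaoso, Mewomo and Khan gave a strong convergence theorem, without a rate, for such systems with inverse strongly monotone forward operators. We construct a strongly convergent parallel algorithm whose split residual after $n$ rounds of operator evaluations is $O(n^{-1/2}\omega_{n/\Lambda}(S))$. Here $\Lambda$ is an absolute constant and $\omega_n(S)$ is an explicit function of the Gelfand numbers of $S$. The rate is $o(n^{-1/2})$ for every compact $S$, and $O(n^{-a-1/2})$ if the Gelfand numbers are $O(k^{-a})$. When the domain is a Hilbert space, we prove for each individual $S$ a matching worst-case lower bound for deterministic methods, up to absolute constants in the value and the index. The algorithm must be given subspaces that nearly attain the Gelfand numbers, and the cost of its auxiliary minimizations and integrations is not counted.

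**Key Words:** Split feasibility problem, generalized mixed equilibrium problem, monotone operator, demimetric mapping, strong convergence, Gelfand numbers, parallel algorithm.

**Contents:** 1. Introduction. 2. Preliminaries. 3. Main Results. 4. An Example.

## 1. Introduction

The Convex Feasibility Problem asks for a common point of finitely many closed convex sets (see [3]). In the Split Feasibility Problem of Censor and Elfving [7], some constraints are imposed on the image $Sx$ of the unknown under a bounded linear operator $S:E_1\to E_2$. In inverse problems, $S$ is often an integral operator or an embedding, and is then typically compact.

The sets may be given implicitly, as fixed point sets, as zero sets of monotone operators, or as solution sets of equilibrium problems. Petrot et al. [20] studied parallel methods for a problem of this kind in Hilbert spaces. Oyewole, Jolaoso, Mewomo and Khan [19] considered the set

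$$\Gamma=GMEP(\Theta,\Psi,\varphi)\cap\bigcap_{i=1}^N(A_i+B_i)^{-1}(0)\cap S^{-1}\Big(\bigcap_{j=1}^M F(T_j)\Big)\tag{1.1}$$

in a 2-uniformly convex and uniformly smooth space $E_1$. In their work the $A_i$ are maximal monotone, the $B_i$ are inverse strongly monotone, and the $T_j$ are demimetric and demiclosed. Their main result [19, Theorem 3.3] asserts that a parallel Halpern-type iteration converges strongly to a point of $\Gamma$ when $\Gamma\ne\emptyset$. It gives no rate. Related theorems allow Lipschitz forward operators [23], inertial terms and self-adaptive steps [1, 18], or countable families [28].

The best general estimate that we know for the split residual $\max_j\|Sx-T_jSx\|$ is $O(n^{-1/2})$ for the best of $n$ iterates. It comes from summing a descent inequality such as [19, (3.3)], and it depends on $S$ only through $\|S\|$. In finite dimensions, the centre of gravity method [13, 17] converges geometrically, but its rate degenerates as the dimension grows. These are the two classical regimes of [16], and neither reflects the degree of compactness of an operator of infinite rank.

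In this paper we prove strong convergence together with a rate that does reflect it. Let $c_k(S)$ be the Gelfand numbers of $S$, and put

$$\omega_n(S)=\sup_{k\ge1}\,2^{-n/k}\big(c_1(S)\cdots c_k(S)\big)^{1/k}.\tag{1.2}$$

We work in the setting of [19] with $\varphi$ real-valued, and we only require $E_2$ to be smooth and the $B_i$ to be monotone and Lipschitz. Our results are as follows.

- A parallel algorithm converges strongly to the generalized projection of the anchor onto $\Gamma$. Its split residual after $n$ rounds is $O(n^{-1/2}\omega_{n/\Lambda}(S))$, and the normalized residuals of the other constraints are $O(n^{-1/2})$ (Theorem 3.5).
- If $E_1$ is a Hilbert space, then for each $S$ no deterministic method guarantees a split residual of smaller order than $n^{-1/2}\omega_{2n+2}(S)$ on the class of demimetric, demiclosed mappings with a solution in a given ball. For general $E_1$ we give a lower bound in terms of Bernstein numbers (Theorem 3.8).
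- For the Volterra operator on $L^q$, $1<q\le2$, the optimal deterministic worst-case order on this class is $n^{-3/2}$. The iteration of [19] cannot guarantee better than order $n^{-1}$ (Section 4).

These statements count operator evaluations. A step of our algorithm needs far more auxiliary computation than a step of [19], and it uses prescribed subspaces on which $S$ is small.

The algorithm minimizes a convex function along a subspace of finite codimension, and then averages the minimizers over the quotient. Several of its ingredients are classical. Cuts through barycentres go back to [12, 13, 17], and log-concave weights were used for this purpose in [10]. Objective cuts and the adversary method are from [16]. Lemma 3.3 combines a dyadic covering in the manner of Carl [6] with the concentration argument of Maurey [14] and Bobkov and Ledoux [4]. Spectral decay and compactness have been exploited for other problems, for instance in the second-order perceptron [8] and the orthogonal greedy algorithm [24]. The step that joins the two regimes is Lemma 3.2, a Grünbaum-type inequality for minimizers that depend nonlinearly on the coset.

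## 2. Preliminaries

All spaces are real. Strong and weak convergence are written $\to$ and $\rightharpoonup$, and $a_+=\max\{a,0\}$.

Let $E_1$ be 2-uniformly convex and uniformly smooth. Then $E_1$ is reflexive, and its normalized duality mapping $J$ is a bijection onto $E_1^*$ that is uniformly continuous on bounded sets. The functional $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ satisfies

$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle.\tag{2.1}$$

By [29] there is $\kappa\ge1$ such that

$$\phi(x,y)\ge\kappa^{-1}\|x-y\|^2,\qquad\text{and hence}\qquad\langle x-y,Jx-Jy\rangle\ge\kappa^{-1}\|x-y\|^2.\tag{2.2}$$

Applying the first inequality to $\phi(x,z)$ and $\phi(y,z)$ with $z=tx+(1-t)y$, $t\in[0,1]$, gives

$$\|tx+(1-t)y\|^2\le t\|x\|^2+(1-t)\|y\|^2-\kappa^{-1}t(1-t)\|x-y\|^2.\tag{2.3}$$

For a nonempty closed convex set $\Omega$, the generalized projection $\Pi_\Omega u$ is the minimizer of $\phi(\cdot,u)$ on $\Omega$. By [2],

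$$\langle p-\Pi_\Omega u,\,J\Pi_\Omega u-Ju\rangle\ge0\qquad(p\in\Omega).\tag{2.4}$$

If $A:E_1\to2^{E_1^*}$ is maximal monotone and $r>0$, then $(J+rA)^{-1}$ is single-valued and defined on all of $E_1^*$. If moreover $B:E_1\to E_1^*$ is monotone and continuous, then $A+B$ is maximal monotone [22].

Let $E_2$ be a smooth Banach space with duality mapping $J_2$, and let $\eta<1$. A mapping $T:E_2\to E_2$ with fixed point set $F(T)\neq\emptyset$ is *$\eta$-demimetric* if

$$\langle y-w,J_2(y-Ty)\rangle\ge\tfrac{1-\eta}2\|y-Ty\|^2\qquad(y\in E_2,\ w\in F(T)).\tag{2.5}$$

In that case $F(T)$ is closed and convex [25]; indeed, it is the intersection over $y$ of the sets of $w$ satisfying (2.5). We call $T$ *demiclosed* if $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$ imply $Ty=y$.

Let $S:E_1\to E_2$ be bounded, linear and nonzero. Its Gelfand and Bernstein numbers are

$$c_k=\inf\{\|S|_Y\|:\ Y\text{ closed},\ \operatorname{codim}Y<k\},\qquad b_k=\sup_{\dim Y=k}\ \inf_{x\in Y,\ \|x\|=1}\|Sx\|,$$

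where $Y$ runs over subspaces of $E_1$, and $b_k=0$ if $\dim E_1<k$. The sequence $c_k$ is nonincreasing and $c_1=\|S\|$. Also, $c_k=0$ exactly when $\operatorname{rank}S<k$, and $c_k\to0$ exactly when $S$ is compact (see [21, Chapter 5]).

Write $G_k=(c_1\cdots c_k)^{1/k}$. Formula (1.2) defines $\omega_n=\omega_n(S)\in(0,\|S\|]$ for every real $n>0$, and $\omega_n$ is nonincreasing in $n$. For compact operators between Hilbert spaces, the $c_k$ are the singular values and $\omega_n$ is equivalent to the $(n+1)$-st entropy number [11]; we do not use this fact. For a positive integer $m$ we have $\prod_{i\le k}(c_i/\omega_m)\le2^m$ for all $k$. Hence

$$c_m\le2\omega_m,\qquad\sum_{k\ge1}\log_2\max\{1,c_k/\omega_m\}\le m.\tag{2.6}$$

For each $i\ge0$ choose a closed subspace of codimension less than $2^i$ on which $S$ has norm at most $2c_{2^i}$. Successive intersections give closed subspaces, fixed from now on, with

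$$E_1=Y_0\supset Y_1\supset\cdots,\qquad\operatorname{codim}Y_i<2^{i+1},\qquad\|S|_{Y_i}\|\le2c_{2^i}.\tag{2.7}$$

We need three facts from convex geometry.

**Lemma 2.1** (Prékopa–Leindler; see [21, Chapter 1]). *Let $h,h_1,h_2\ge0$ be measurable on $\mathbb R^k$, with $h(\frac{\zeta+\zeta'}2)^2\ge h_1(\zeta)h_2(\zeta')$ for all $\zeta,\zeta'$. Then $(\int h)^2\ge\int h_1\int h_2$.*

**Lemma 2.2** (Borell [5]; see [15, Appendix III]). *There is an absolute constant $\beta\ge1$ such that $\|\sigma\|_{L^2(\nu)}\le\beta\|\sigma\|_{L^1(\nu)}$ for every probability measure $\nu$ with a log-concave density on a finite-dimensional space and every linear functional $\sigma$.*

By (2.3) with $t=1/2$ and induction, $E_1$ has cotype 2 with constant at most $\sqrt\kappa$. The theorem on Euclidean sections of cotype 2 spaces therefore gives the following.

**Lemma 2.3** ([9]). *There is an integer $D=D(\kappa)$ such that every $Dk$-dimensional subspace of $E_1$ contains vectors $v_1,\dots,v_k$ with $\|\alpha\|_2\le\|\sum_i\alpha_iv_i\|\le2\|\alpha\|_2$ for all $\alpha\in\mathbb R^k$.*

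Finally, we recall the equilibrium problem. Let $C\subset E_1$ be nonempty, closed and convex.

**Assumption I.** The mapping $\Psi:C\to E_1^*$ is continuous and monotone, and $\varphi:C\to\mathbb R$ is convex and lower semicontinuous. The bifunction $\Theta:C\times C\to\mathbb R$ is convex and lower semicontinuous in its second variable, and for all $x,y,z\in C$,

$$\Theta(x,x)=0,\qquad\Theta(x,y)+\Theta(y,x)\le0,\qquad\limsup_{t\downarrow0}\Theta(x+t(z-x),y)\le\Theta(x,y).$$

The bifunction $\widetilde\Theta(x,y)=\Theta(x,y)+\langle y-x,\Psi x\rangle+\varphi(y)-\varphi(x)$ has the same properties as $\Theta$. We write $GMEP(\Theta,\Psi,\varphi)$ for the set of $x\in C$ with $\widetilde\Theta(x,y)\ge0$ for all $y\in C$.

**Lemma 2.4** ([26], applied to $\widetilde\Theta$). *Let Assumption I hold and let $s>0$. For each $x\in E_1$ there is exactly one point $z=K_s^\Theta x\in C$ with $\widetilde\Theta(z,y)+\frac1s\langle y-z,Jz-Jx\rangle\ge0$ for all $y\in C$. The set $F(K_s^\Theta)=GMEP(\Theta,\Psi,\varphi)$ is closed and convex, and*

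$$\langle K_s^\Theta x-K_s^\Theta y,\ (Jx-JK_s^\Theta x)-(Jy-JK_s^\Theta y)\rangle\ge0\qquad(x,y\in E_1).\tag{2.8}$$

## 3. Main Results

We first describe the problem and the algorithm. We then prove the convergence theorem, and finally the lower bounds. Our assumptions are:

1. $E_1$ is 2-uniformly convex and uniformly smooth, with $\kappa$ as in (2.2). The Banach space $E_2$ is smooth, and $S:E_1\to E_2$ is bounded, linear and nonzero.
2. $T_1,\dots,T_M:E_2\to E_2$ are $\eta$-demimetric and demiclosed.
3. $A_1,\dots,A_N:E_1\to2^{E_1^*}$ are maximal monotone, and $B_1,\dots,B_N:E_1\to E_1^*$ are monotone and $L$-Lipschitz.
4. Assumption I holds, and the set $\Gamma$ in (1.1) is nonempty.

An $\alpha$-inverse strongly monotone operator is monotone and $1/\alpha$-Lipschitz, so the operators $B_i$ of [19] are included. The set $\Gamma$ is closed and convex. Given $u\in E_1$, we seek $x^*=\Pi_\Gamma u$.

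**Residuals.** Fix $r,s>0$ with $\kappa rL<1$. A *round* at $x\in E_1$ consists of computing, in parallel,

$$\begin{cases}
z_0=K_s^\Theta x,\qquad g_0=Jx-Jz_0,\\
z_i=(J+rA_i)^{-1}(Jx-rB_ix),\qquad g_i=Jx-Jz_i-r(B_ix-B_iz_i),&1\le i\le N,\\
e_j=Sx-T_jSx,&1\le j\le M.
\end{cases}\tag{3.1}$$

With the convention $0/0=0$, put

$$\mathcal R_1(x)=\max_{0\le i\le N}\frac{\langle x-z_i,g_i\rangle}{\|g_i\|},\qquad\mathcal R_2(x)=\frac{1-\eta}2\max_{1\le j\le M}\|e_j\|.$$

For $i\ge1$ we have $g_i\in r(A_i+B_i)z_i$. Monotonicity, (2.8) and (2.2) give, for $0\le i\le N$ and $p\in\Gamma$,

$$\langle x-p,g_i\rangle\ge\langle x-z_i,g_i\rangle\ge(\kappa^{-1}-rL)\|x-z_i\|^2.\tag{3.2}$$

Thus $\mathcal R_1(x)$ is the largest distance from $x$ to the sets $\{\langle\cdot-z_i,g_i\rangle\le0\}$, each of which contains $\Gamma$. In a Hilbert space it lies between $\frac{1-rL}{1+rL}\max_i\|x-z_i\|$ and $\max_i\|x-z_i\|$. The vectors $g_1,\dots,g_N$ are the directions used in Tseng's method [27].

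**Centres.** Let $Y\subset E_1$ be a closed subspace of finite codimension $k$. Equip $X=E_1/Y$ with the quotient norm and a Lebesgue measure, taken to be the unit mass if $k=0$. Let

$$F=\lambda\|\cdot-u\|^2+P,\qquad\lambda>0,\quad P:E_1\to[0,\infty)\text{ convex and continuous}.\tag{3.3}$$

On each coset $\zeta\in X$ the function $F$ has a unique minimizer $x_F(\zeta)$. The function $V(\zeta)=F(x_F(\zeta))$ is finite and convex, hence continuous. By (2.3),

$$F(x)\ge V(\zeta)+\frac\lambda\kappa\|x-x_F(\zeta)\|^2\qquad(x\in\zeta),\tag{3.4}$$

and

$$\frac\lambda{4\kappa}\|x_F(\zeta)-x_F(\zeta')\|^2\le\frac{V(\zeta)+V(\zeta')}2-V\Big(\frac{\zeta+\zeta'}2\Big).$$

In particular $x_F$ is continuous. Since $V(\zeta)\ge\lambda\|x_F(\zeta)-u\|^2\ge\lambda\|\zeta-(u+Y)\|^2$, the function $(1+\|x_F\|^2)e^{-V}$ is integrable. We define

$$Z(F)=\int_Xe^{-V}d\zeta,\qquad d\mu_F=\frac{e^{-V}}{Z(F)}\,d\zeta,\qquad\operatorname{cen}_Y(F)=\int_Xx_F\,d\mu_F.$$

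For $Y=E_1$, the centre is the minimizer of $F$.

**The algorithm.** Let $\theta=1/(320\beta^2)$, with $\beta$ from Lemma 2.2, and let $H$ be the least integer greater than $56/\theta$. Choose $\rho_0>0$ with $\rho_0\ge\|u\|$. Stage $l=0,1,2,\dots$ uses the parameters

$$m=2^l,\qquad\rho=\rho_l,\qquad\lambda=\frac m{\rho^2},\qquad\Delta=\frac3\theta\sqrt{\frac\kappa\lambda},\qquad\tau=4\omega_m.$$

It starts from $F_0=\lambda\|\cdot-u\|^2$ and performs the following step for $t=0,\dots,Hm-1$:

$$\begin{cases}
y_t=\operatorname{cen}_{Y_l}(F_t);\ \text{ carry out the round (3.1) at }y_t;\\[2pt]
\text{choose }i\text{ and }j\text{ attaining }\mathcal R_1(y_t)\text{ and }\mathcal R_2(y_t);\\[2pt]
f_t=\begin{cases}
S^*J_2e_j/(\tau\|e_j\|)&\text{if }\mathcal R_2(y_t)>\tau\Delta,\\
g_i/\|g_i\|&\text{if }\mathcal R_2(y_t)\le\tau\Delta\text{ and }\mathcal R_1(y_t)>\Delta,\\
(Jy_t-Ju)/\|Jy_t-Ju\|&\text{otherwise};
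\end{cases}\\[2pt]
F_{t+1}=F_t+\big(1+\langle\cdot-y_t,f_t\rangle/\Delta\big)_+.
\end{cases}\tag{3.5}$$

In the third case we call $y_t$ *admissible*, and we take $f_t=0$ if $y_t=u$. The stage *succeeds* if some admissible point satisfies

$$\phi(y_t,u)\le\rho^2/\kappa+10\rho\Delta.\tag{3.6}$$

It then returns an admissible point with the least value of $\phi(\cdot,u)$, and we set $\rho_{l+1}=\rho_l$. Otherwise it returns nothing, and we set $\rho_{l+1}=2\rho_l$. Finally, $x_n$ denotes the last point returned within the first $n$ rounds, with $x_n=u$ if there is none.

In all three cases $f=f_t$ satisfies

$$|\langle x,f\rangle|\le\max\{\|x\|,\|Sx\|/\tau\}\qquad(x\in E_1).\tag{3.7}$$

By (2.6) and (2.7), $\|S|_{Y_l}\|\le\tau$. Hence (3.7) implies $\|f|_{Y_l}\|\le1$.

Our first lemma identifies weak cluster points. The argument is standard; compare [19, Lemma 3.1].

**Lemma 3.1.** *Let assumptions 1–4 hold. If $v_n\rightharpoonup v$ and $\mathcal R_1(v_n)+\mathcal R_2(v_n)\to0$, then $v\in\Gamma$.*

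*Proof.* Since $Sv_n\rightharpoonup Sv$, demiclosedness gives $Sv\in F(T_j)$ for all $j$.

Fix $i$ and $p\in\Gamma$. Let $z_{i,n},g_{i,n}$ be given by (3.1) at $v_n$, and put $B_0=0$. By monotonicity of $A_i$, or by (2.8) if $i=0$,

$$\langle z_{i,n}-p,\ Jv_n-r(B_iv_n-B_ip)-Jz_{i,n}\rangle\ge0.$$

This bounds $\|z_{i,n}\|^2$ by a constant multiple of $1+\|z_{i,n}\|$. So $\{z_{i,n}\}$ and $\{g_{i,n}\}$ are bounded. Now (3.2) gives $v_n-z_{i,n}\to0$. Consequently $z_{i,n}\rightharpoonup v$, and $g_{i,n}\to0$ by uniform continuity of $J$ and $B_i$ on bounded sets.

For $i\ge1$, maximal monotonicity of $A_i+B_i$ yields $0\in(A_i+B_i)v$. For $i=0$, apply (2.8) to $v_n$ and $v$ and pass to the limit. This gives $\langle v-K_s^\Theta v,Jv-JK_s^\Theta v\rangle\le0$, so $v=K_s^\Theta v$ by (2.2). □

The next lemma shows that each step reduces $Z$ by a factor independent of the dimension.

**Lemma 3.2.** *Let $F$ be as in (3.3), let $\operatorname{codim}Y=k<\infty$, and let $y=\operatorname{cen}_Y(F)$.*

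*(a) We have $\lambda\|y-u\|^2\le\min F+2k$.*

*(b) Let $f\in E_1^*$ and $\Delta>0$ satisfy $\|f|_Y\|\le1$ and $\lambda\Delta^2\ge128\kappa$. Then $F^+=F+(1+\langle\cdot-y,f\rangle/\Delta)_+$ satisfies $Z(F^+)\le e^{-\theta}Z(F)$.*

*Proof.* Write $\mu=\mu_F$.

(a) Let $V(\zeta_0)=\min V=\min F$. By convexity, $e^{-(V(\zeta)+V(\zeta_0))/2}\le e^{-V((\zeta+\zeta_0)/2)}$. Integrating and dividing by $Z(F)$ gives $\int e^{(V-V(\zeta_0))/2}d\mu\le2^k$. Two applications of Jensen's inequality now yield

$$\lambda\|y-u\|^2\le\int\lambda\|x_F-u\|^2d\mu\le\int V\,d\mu\le\min F+2k\ln2.$$

(b) Put $b=128$, $\ell(x)=\langle x-y,f\rangle/\Delta$ and $U(\zeta)=\ell(x_F(\zeta))$. Then $\int U\,d\mu=0$. For $x\in\zeta$ we have $x-x_F(\zeta)\in Y$, so (3.4) gives

$$F(x)\ge V(\zeta)+b\,(\ell(x)-U(\zeta))^2.\tag{3.8}$$

The function $U$ need not be affine. We compare it with a linear functional on a larger space. On $X\times\mathbb R$ define

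$$W(\zeta,\sigma)=\inf_{x\in\zeta}\big\{F(x)+b(\sigma-\ell(x))^2\big\}.$$

This function is convex, because the expression in braces is jointly convex in $(x,\sigma)$. Using (3.8) for the lower bound and $x=x_F(\zeta)$ for the upper bound, we obtain

$$V(\zeta)+\tfrac b2(\sigma-U(\zeta))^2\le W(\zeta,\sigma)\le V(\zeta)+b(\sigma-U(\zeta))^2.\tag{3.9}$$

Let $\nu$ be the probability measure with density proportional to $e^{-W}$. By (3.9),

$$\sqrt{\pi/b}\;e^{-V(\zeta)}\le\int e^{-W(\zeta,\sigma)}d\sigma\le\sqrt{2\pi/b}\;e^{-V(\zeta)}.$$

So the marginal of $\nu$ on $X$ has a density with respect to $\mu$ that lies between $2^{-1/2}$ and $2^{1/2}$. Again by (3.9),

$$\int(\sigma-U)^2d\nu\le\frac{\int w^2e^{-bw^2/2}dw}{\int e^{-bw^2}dw}=\frac{\sqrt2}b\le\frac1{64}.$$

Lemma 2.2, applied to the coordinate $\sigma$, gives

$$\|U\|_{L^2(\nu)}\le\beta\|\sigma\|_{L^1(\nu)}+\tfrac18\le\beta\big(\|U\|_{L^1(\nu)}+\tfrac14\big).$$

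Passing from $\nu$ to $\mu$, we get

$$\|U\|_{L^2(\mu)}\le2\beta\big(\|U\|_{L^1(\mu)}+\tfrac14\big).$$

If $\|U\|_{L^1(\mu)}\le\frac14$, Markov's inequality gives $\mu\{U\ge-\frac12\}\ge\frac12$. Otherwise $\|U\|_{L^2(\mu)}\le4\beta\|U\|_{L^1(\mu)}$. Since $U$ has mean zero, the Cauchy–Schwarz inequality then gives

$$\tfrac12\|U\|_{L^1(\mu)}=\int U_+\,d\mu\le4\beta\|U\|_{L^1(\mu)}\,\mu\{U>0\}^{1/2}.$$

In both cases $\mu\{U\ge-\frac12\}\ge1/(64\beta^2)$.

Let $U(\zeta)\ge-\frac12$ and $x\in\zeta$, and put $w=\ell(x)-U(\zeta)$. By (3.8),

$$F^+(x)\ge V(\zeta)+bw^2+w+\tfrac12\ge V(\zeta)+\tfrac14.$$

On the remaining cosets we use $F^+\ge F$. Since $1-e^{-1/4}>\frac15$, it follows that

$$\frac{Z(F^+)}{Z(F)}\le1-\frac{1-e^{-1/4}}{64\beta^2}\le e^{-\theta}.\qquad\square$$

To bound $Z$ from below, we need a spread-out measure on which every functional satisfying (3.7) is small on average. This is where the Gelfand numbers enter.

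**Lemma 3.3.** *Let $m=2^l$, $\tau=4\omega_m$, $\lambda>0$ and $X=E_1/Y_l$. Let $\xi(\zeta)$ be the element of least norm in $\zeta\in X$, and put $Z_0=\int_Xe^{-\lambda\|\zeta\|^2}d\zeta$. There is a probability density $h$ on $X$ such that*

*(a) $e^{-2\lambda\|\zeta\|^2}\ge e^{-26m}Z_0\,h(\zeta)$ for all $\zeta\in X$;*

*(b) $\int|\langle\xi(\zeta),f\rangle|\,h(\zeta)\,d\zeta\le\frac32\sqrt{\kappa/\lambda}$ for every $f$ satisfying (3.7).*

*Proof.* Put $d_i(x)=\operatorname{dist}(x,Y_i)$, and for $1\le i\le l$ put $a_i=\max\{1,c_{2^{i-1}}/\omega_m\}$. Define a norm on $E_1$ by

$$|x|^2=\|x\|^2+\sum_{i=1}^l4^{l-i+1}a_i^2\,d_i(x)^2.$$

Let $p_i$ be the point of $Y_i$ nearest to $x$, so that $p_0=x$. Then $p_{i-1}-p_i\in Y_{i-1}$, $\|p_{i-1}-p_i\|\le2d_i(x)$ and $\|p_l\|\le2\|x\|$. Write $x=p_l+\sum_{i=1}^l(p_{i-1}-p_i)$. From (2.7) and the Cauchy–Schwarz inequality,

$$\max\{\|x\|,\|Sx\|/\tau\}\le2\|x\|+\sum_{i=1}^la_id_i(x)\le3|x|.\tag{3.10}$$

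Inequality (2.3) remains true with $d_i$ in place of the norm, as one sees by applying it to the representatives of least norm modulo $Y_i$. Summing these inequalities gives

$$\Big|\frac{x+x'}2\Big|^2\le\frac{|x|^2+|x'|^2}2-\frac{|x-x'|^2}{4\kappa}.\tag{3.11}$$

For $i\le l$, the function $d_i$ is constant on cosets of $Y_l$. Hence $\xi(\zeta)$ also minimizes $|\cdot|$ on $\zeta$, and $|\zeta|:=|\xi(\zeta)|$ is a norm on $X$. The mapping $\xi$ is odd, and it is continuous because it is a mapping of the form $x_F$. We set

$$h(\zeta)=Z_1^{-1}e^{-2\lambda|\zeta|^2},\qquad Z_1=\int_Xe^{-2\lambda|\zeta|^2}d\zeta.$$

(a) Let $\mathcal B$ and $\mathcal B'$ be the unit balls of $\|\cdot\|$ and $|\cdot|$ in $X$, and let $k=\dim X<2m$. Put $\varepsilon_i=4^{-(l-i+1)}/a_i$. By the usual volume estimate, the unit ball of $E_1/Y_i$ is covered by at most $(3/\varepsilon_i)^{2^{i+1}}$ balls of radius $\varepsilon_i$. Pull these covers back to $X$ and intersect them. This covers $\mathcal B$ by $Q$ subsets of $\mathcal B$, each of $|\cdot|$-diameter at most $2(1+\sum_{j\ge1}4^{-j})^{1/2}<3$, where

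$$\log_2Q\le\sum_{i=1}^l2^{i+1}\big(2+2(l-i+1)\big)+\sum_{i=1}^l2^{i+1}\log_2a_i\le24m+8m.$$

For the second sum we used (2.6) and the inequality $\sum_{i\ge0}2^i\alpha_{2^i}\le2\sum_{j\ge1}\alpha_j$, valid for nonnegative nonincreasing sequences. Therefore $\operatorname{vol}\mathcal B\le2^{32m}3^k\operatorname{vol}\mathcal B'$. By homogeneity,

$$\frac{Z_0}{Z_1}=2^{k/2}\frac{\operatorname{vol}\mathcal B}{\operatorname{vol}\mathcal B'}\le2^{32m}18^m\le e^{26m}.$$

Since $\|\zeta\|\le|\zeta|$, this proves (a).

(b) Let $\sigma>0$ and $\zeta,\zeta'\in X$, and put $w=|\xi(\zeta)-\xi(\zeta')|$. By (3.7), (3.10) and (3.11),

$$\frac\sigma2\langle\xi(\zeta)-\xi(\zeta'),f\rangle-\lambda|\zeta|^2-\lambda|\zeta'|^2+2\lambda\Big|\frac{\zeta+\zeta'}2\Big|^2\le\frac{3\sigma w}2-\frac{\lambda w^2}{2\kappa}\le\frac{9\kappa\sigma^2}{8\lambda}.$$

So Lemma 2.1 applies to the three functions $e^{9\kappa\sigma^2/(8\lambda)}h$, $e^{\sigma\langle\xi,f\rangle}h$ and $e^{-\sigma\langle\xi,f\rangle}h$. The last two have equal integrals, because $\xi$ is odd and $h$ is even. Hence

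$$1+\frac{\sigma^2}2\int\langle\xi,f\rangle^2h\le\int\cosh(\sigma\langle\xi,f\rangle)\,h\le e^{9\kappa\sigma^2/(8\lambda)}.$$

Letting $\sigma\downarrow0$ gives $\int\langle\xi,f\rangle^2h\le9\kappa/(4\lambda)$, which implies (b). □

We can now describe what one stage achieves.

**Lemma 3.4.** *Consider a stage of the algorithm, and let $p\in E_1$ satisfy $\|p-u\|\le\rho$. Then there is $t<Hm$ with $\langle y_t-p,f_t\rangle<\Delta$ and $\|y_t-u\|\le3\rho$.*

*Proof.* Let $t_0\le Hm$, and suppose that $\langle y_t-p,f_t\rangle\ge\Delta$ for all $t<t_0$. Then for every $x\in E_1$,

$$F_{t_0}(p+x)\le2m+2\lambda\|x\|^2+\frac1\Delta\sum_{t<t_0}|\langle x,f_t\rangle|.$$

We use translation invariance of Lebesgue measure, Lemma 3.3 and Jensen's inequality. Since $\frac32\sqrt{\kappa/\lambda}=\theta\Delta/2$, they give

$$Z(F_{t_0})\ge\int_Xe^{-F_{t_0}(p+\xi(\zeta))}d\zeta\ge e^{-28m}Z_0\int_X\exp\Big(-\frac1\Delta\sum_{t<t_0}|\langle\xi,f_t\rangle|\Big)h\,d\zeta\ge e^{-28m-\theta t_0/2}Z_0.$$

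On the other hand, $Z(F_0)=Z_0$ and $\lambda\Delta^2=9\kappa/\theta^2\ge128\kappa$. So Lemma 3.2(b) gives $Z(F_{t_0})\le e^{-\theta t_0}Z_0$. Comparing the two bounds, we find $t_0\le56m/\theta<Hm$.

Thus there is a least $t<Hm$ with $\langle y_t-p,f_t\rangle<\Delta$. All terms added before step $t$ vanish at $p$, so $F_t(p)=\lambda\|p-u\|^2\le m$. Since $\operatorname{codim}Y_l<2m$, Lemma 3.2(a) gives $\lambda\|y_t-u\|^2\le5m$. Hence $\|y_t-u\|\le3\rho$. □

Our main theorem follows.

**Theorem 3.5.** *Let assumptions 1–4 hold, and let $\{x_n\}$ be generated by the algorithm (3.5)–(3.6) with the subspaces (2.7). Then $\{x_n\}$ converges strongly to $x^*=\Pi_\Gamma u$.*

*Moreover, put $\bar\rho=\max\{\rho_0,\,2\sqrt{\kappa\phi(x^*,u)}\}$. There is an absolute constant $\Lambda$ such that, for all sufficiently large $n$,*

$$\mathcal R_1(x_n)\le\Lambda\bar\rho\sqrt{\frac\kappa n},\qquad\frac{1-\eta}2\max_{1\le j\le M}\|Sx_n-T_jSx_n\|\le\Lambda\bar\rho\sqrt{\frac\kappa n}\;\omega_{n/\Lambda}(S).\tag{3.12}$$

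*If $\rho_0^2\ge\kappa\phi(x^*,u)$, then (3.12) holds for every $n\ge\Lambda$, with $\rho_0$ in place of $\bar\rho$.*

*Proof.* Consider first a stage with $\rho^2\ge\kappa\phi(x^*,u)$. By (2.2), $\|x^*-u\|\le\rho$. Let $t$ be given by Lemma 3.4 for $p=x^*$.

In the first case of (3.5), inequality (2.5) would give $\langle y_t-x^*,f_t\rangle\ge\mathcal R_2(y_t)/\tau>\Delta$. In the second case, (3.2) would give $\langle y_t-x^*,f_t\rangle\ge\mathcal R_1(y_t)>\Delta$. Both contradict the choice of $t$, so $y_t$ is admissible. We have $\|Jy_t-Ju\|\le3\rho+2\|u\|\le5\rho$. Convexity of $\phi(\cdot,u)$ therefore gives

$$\phi(y_t,u)\le\phi(x^*,u)+2\langle y_t-x^*,Jy_t-Ju\rangle\le\phi(x^*,u)+10\rho\Delta.$$

Thus (3.6) holds and the stage succeeds. The point $x$ that it returns satisfies

$$\mathcal R_1(x)\le\Delta,\qquad\mathcal R_2(x)\le4\omega_m\Delta,\qquad\phi(x,u)\le\phi(x^*,u)+10\rho\Delta.\tag{3.13}$$

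If a stage with $\rho^2<\kappa\phi(x^*,u)$ succeeds, then (3.13) follows directly from admissibility and (3.6). So every returned point satisfies (3.13).

A stage can fail only if $\rho^2<\kappa\phi(x^*,u)$, and each failure doubles $\rho$. Hence there are finitely many failures, and $\rho_l\le\bar\rho$ for all $l$. If $\rho_0^2\ge\kappa\phi(x^*,u)$, there are none, and $\rho_l=\rho_0$ for all $l$.

Let $n\ge H$, and let $m$ be the parameter of the last stage completed within $n$ rounds. The next stage ends at round $H(4m-1)$, so $m>n/(4H)$ and

$$\Delta\le\frac{6\sqrt H}\theta\,\rho\sqrt{\frac\kappa n}.$$

If the last completed stage succeeded, (3.13) gives (3.12) with $\Lambda=\max\{4H,24\sqrt H/\theta\}$. This proves both assertions about (3.12).

It remains to prove convergence. By (3.13), $\limsup_n\phi(x_n,u)\le\phi(x^*,u)$, so $\{x_n\}$ is bounded. By (3.12) and Lemma 3.1, all its weak cluster points lie in $\Gamma$. Then (2.4) gives $\liminf_n\langle x_n-x^*,Jx^*-Ju\rangle\ge0$. By (2.1),

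$$\phi(x_n,x^*)=\phi(x_n,u)-\phi(x^*,u)-2\langle x_n-x^*,Jx^*-Ju\rangle.$$

Hence $\phi(x_n,x^*)\to0$, and $x_n\to x^*$ by (2.2). □

**Corollary 3.6.** *Under the hypotheses of Theorem 3.5, the residual $\max_j\|Sx_n-T_jSx_n\|$ is*

*(a) $O(n^{-1/2})$ for every $S$, and $o(n^{-1/2})$ if $S$ is compact;*

*(b) $O(n^{-a-1/2})$ if $c_k(S)=O(k^{-a})$ with $a>0$;*

*(c) $O(2^{-n/(\Lambda d)})$ if $S$ has finite rank $d$.*

*Proof.* We always have $\omega_n\le\|S\|$. If $S$ is compact, then $G_k\to0$, and hence $\omega_n\to0$. In case (b), $G_k=O(k^{-a})$ because $k!\ge(k/e)^k$. Moreover, $2^{-n/k}k^{-a}\le n^{-a}\sup_{t>0}t^a2^{-t}$. In case (c), $G_k=0$ for $k>d$, so $\omega_n\le\|S\|2^{-n/d}$. □

We turn to optimality. It suffices to consider one split constraint and no others. For $R>0$, let $\mathcal T(S,R)$ be the class of $(-1)$-demimetric, demiclosed mappings $T:E_2\to E_2$ such that $Sp\in F(T)$ for some $p$ with $\|p\|\le R$.

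A *deterministic $n$-query method* knows $E_1$, $E_2$, $S$ and $R$. It evaluates $T$ at no more than $n$ adaptively chosen points of $E_2$ and returns a point $x\in E_1$. Its other computations are unrestricted. Define

$$\mathcal E_n(S,R)=\inf_{\text{methods}}\ \sup_{T\in\mathcal T(S,R)}\|Sx-TSx\|.$$

**Lemma 3.7.** *Let $v_1,\dots,v_k\in E_1$, and let $w_1,\dots,w_k$ be unit vectors in $E_2$. Suppose that $\|\sum_i\alpha_iv_i\|\le R$ whenever all $|\alpha_i|\le1$, and that*

$$\langle Sv_j,J_2w_i\rangle=0\quad(j>i),\qquad\gamma_i:=\langle Sv_i,J_2w_i\rangle>0.$$

*Then $\mathcal E_n(S,R)\ge\delta:=\frac12\,4^{-(n+1)/k}(\gamma_1\cdots\gamma_k)^{1/k}$.*

*Proof.* Put $n_i=\lfloor\log_4(2\gamma_i/\delta)\rfloor_+$. Then $\sum_in_i\ge\sum_i\log_4(\gamma_i/(2\delta))=n+1$.

Fix a method, and regard the image $Sx$ of its output as one more query. We answer the queries while constructing $p=\sum_i\alpha_iv_i$. A repeated query receives its earlier answer. New queries are handled in phases $i=1,\dots,k$, and phase $i$ answers up to $n_i$ of them.

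In phase $i$ the numbers $\alpha_1,\dots,\alpha_{i-1}$ are already fixed, and $\alpha_i$ is confined to an interval $I$, initially $[-1,1]$. For a new query $y$, the number $\langle Sp-y,J_2w_i\rangle$ does not depend on $\alpha_{i+1},\dots,\alpha_k$. It is an affine function of $\alpha_i$ with slope $\gamma_i$. If it is nonnegative at the midpoint of $I$, put $\epsilon=1$ and replace $I$ by its rightmost quarter. Otherwise put $\epsilon=-1$ and keep the leftmost quarter. For every $\alpha_i$ in the new interval,

$$\epsilon\langle Sp-y,J_2w_i\rangle\ge2\gamma_i4^{-n_i}\ge\delta.$$

We answer $Ty=y+\epsilon\delta w_i$. At the end of the phase we fix any $\alpha_i\in I$.

After the last phase, $p$ is determined and $\|p\|\le R$. At every queried point,

$$\langle y-Sp,J_2(y-Ty)\rangle\ge\delta^2=\|y-Ty\|^2.$$

In particular $Sp$ was not queried. Put $Ty=Sp$ at all other points. Then $F(T)=\{Sp\}$, and $T$ is $(-1)$-demimetric. Any sequence whose residuals tend to zero eventually avoids the queried points, and so converges to $Sp$. Thus $T$ is demiclosed and $T\in\mathcal T(S,R)$. For this $T$, the output has residual $\delta$. □

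**Theorem 3.8.** *Let $E_1$, $E_2$ and $S$ satisfy assumption 1, and let $R>0$.*

*(a) For $n\ge\Lambda$,* $\quad\mathcal E_n(S,R)\le\Lambda\kappa R\,\dfrac{\omega_{n/\Lambda}(S)}{\sqrt n}$.

*(b) If $E_1$ is a Hilbert space, then for all $n\geq1$,* $\quad\mathcal E_n(S,R)\ge\dfrac R{16}\,\dfrac{\omega_{2n+2}(S)}{\sqrt{n+1}}$.

*(c) In general, with $D$ from Lemma 2.3, for all $n\ge1$,* $\quad\mathcal E_n(S,R)\ge\dfrac R{16}\,\dfrac{b_{D(n+1)}(S)}{\sqrt{n+1}}$.

*Proof.* (a) Apply Theorem 3.5 with $M=N=1$, $\eta=-1$ and $C=E_1$, and with $A_1,B_1,\Theta,\Psi,\varphi$ all zero. Take $u=0$ and $\rho_0=\sqrt\kappa R$. Since $\phi(x^*,0)\le R^2$, the last assertion of that theorem applies.

(b) Identify $E_1^*$ with $E_1$, and let $k\le n+1$ satisfy $c_k>0$. We choose $f_1,\dots,f_k$ inductively. The orthogonal complement of $f_1,\dots,f_{i-1}$ has codimension less than $i$, so it contains a unit vector $z$ with $\|Sz\|\ge c_i/2$. Put $w_i=Sz/\|Sz\|$ and $f_i=S^*J_2w_i$. Since $\langle z,f_i\rangle=\|Sz\|$, the distance from $f_i$ to the span of its predecessors is at least $c_i/2$.

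Orthonormalize $f_1,\dots,f_k$ by the Gram–Schmidt process, and multiply the resulting vectors by $R/\sqrt k$ to obtain $v_1,\dots,v_k$. Lemma 3.7 applies with $\gamma_i\ge Rc_i/(2\sqrt k)$. Therefore

$$\mathcal E_n(S,R)\ge\frac R{4\sqrt{n+1}}\max_{k\le n+1}4^{-(n+1)/k}G_k.$$

For $k>n+1$ we have $4^{-(n+1)/k}G_k\le G_{n+1}$, which is four times the term with $k=n+1$. So the maximum is at least $\omega_{2n+2}/4$.

(c) Put $k=n+1$. We may assume that $b_{Dk}>0$. Let $0<b<b_{Dk}$. By Lemma 2.3 there are vectors $v_1',\dots,v_k'$ with $\|\alpha\|_2\le\|\sum_j\alpha_jv_j'\|\le2\|\alpha\|_2$, on whose span $\|Sx\|\ge b\|x\|$.

The functional $S(\sum_j\alpha_jv_j')\mapsto\alpha_i$ is defined on a finite-dimensional subspace of $E_2$. It has norm at most $1/b$, and it attains its norm at a unit vector $w_i$. Since $E_2$ is smooth, its norm-preserving extension is its norm times $J_2w_i$. Hence $\langle Sv_j',J_2w_i\rangle$ vanishes for $j\ne i$ and is at least $b$ for $j=i$. Lemma 3.7 with $v_i=Rv_i'/(2\sqrt k)$ gives $\mathcal E_n(S,R)\ge Rb/(16\sqrt k)$. Now let $b\uparrow b_{Dk}$. □

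Since $\omega_n\ge\inf_kc_k$, and $\omega_n\to0$ for compact $S$, parts (a) and (b) have the following consequence.

**Corollary 3.9.** *Let $E_1$ be a Hilbert space, $E_2$ a smooth Banach space, $S\ne0$ bounded and linear, and $R>0$. Then $\mathcal E_n(S,R)=o(n^{-1/2})$ if and only if $S$ is compact.*

**Remark 3.10.** The proof of Theorem 3.5 uses only (2.7) and the monotonicity of the sequence $c_k$. The Gelfand numbers may therefore be replaced, both in (1.2) and in (2.7), by any nonincreasing upper bounds for which suitable subspaces are known.

For a non-Hilbert space $E_1$, we do not claim that the second bound in (3.12) is optimal for every $S$. Nor do we claim optimality of the bound for $\mathcal R_1$, or optimality on smaller classes of mappings such as metric projections.

## 4. An Example

We determine the optimal order for a classical integral operator and compare it with the iteration of [19].

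**Example 4.1.** Let $1<q\le2$ and $E_1=E_2=L^q(0,1)$. This space is 2-uniformly convex and uniformly smooth. Let

$$(Sx)(t)=\int_0^tx(\sigma)\,d\sigma.$$

Divide $(0,1)$ into $k$ intervals of equal length. If $x$ has mean zero on each of them, Hölder's inequality gives $\|Sx\|_{L^q(I)}\le k^{-1}\|x\|_{L^q(I)}$ on each interval $I$. Hence $c_{k+1}(S)\le1/k$, and $\omega_n(S)=O(1/n)$. Dyadic partitions supply the subspaces required in Remark 3.10.

Next, let $\chi_I$ equal $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Then $S\chi_I$ is a tent function supported on $I$, with mean value $1/(4k)$ there. So $\|S\chi_I\|\ge\|\chi_I\|/(4k)$. The supports are disjoint, and therefore $b_k(S)\ge1/(4k)$.

By Theorem 3.8(a) and (c), there are positive constants $C_1,C_2$, depending only on $q$, such that

$$C_1R\,n^{-3/2}\le\mathcal E_n(S,R)\le C_2R\,n^{-3/2}\qquad(n\ge\Lambda).$$

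The upper bound is attained by the strongly convergent algorithm (3.5)–(3.6).

For comparison, take $C=E_1$, one mapping $T$, all other data zero, and $u=x_0=0$. The iteration of [19, Corollary 3.4], which is the case $M=N=1$ of their algorithm, becomes

$$Jx_{t+1}=(1-\beta_t)\big(Jx_t-\mu_tS^*J_2(Sx_t-TSx_t)\big).$$

Here $\beta_t\in(0,1)$ and $0\le\mu_t\le\bar\mu$, where for $\eta=-1$ the bound $\bar\mu$ depends only on $\|S\|$ and the space. Fix $n$ and a point $p$ with $\|p\|=R$, and put

$$w=Sp\neq0,\qquad\varepsilon=\frac{\|w\|}{1+n\bar\mu\|S\|^2}.$$

Define $Tw=w$ and $Ty=y-\min\{1,\varepsilon/\|y-w\|\}(y-w)$ for $y\ne w$. Then $T\in\mathcal T(S,R)$, and $\|y-Ty\|=\min\{\varepsilon,\|y-w\|\}$ for all $y$. By induction, $\|x_t\|\le t\bar\mu\|S\|\varepsilon$. Hence $\|Sx_t-w\|\ge\varepsilon$ for $t\le n$, and each of $x_0,\dots,x_n$ has residual exactly $\varepsilon$.

Thus, for every admissible choice of parameters, the worst-case residual of that iteration is at least of order $n^{-1}$, while the algorithm of Theorem 3.5 attains the optimal order $n^{-3/2}$.

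## References

1. H.A. Abass, M. Aphane and O.K. Oyewole, *A new self-adaptive method for solving resolvent of sum of two monotone operators in Banach spaces*, Fixed Point Theory Algorithms Sci. Eng., 2023 (2023), Art. 17.
2. Y.I. Alber, *Metric and generalized projection operators in Banach spaces: properties and applications*, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York, 1996, 15–50.
3. H.H. Bauschke and J.M. Borwein, *On projection algorithms for solving convex feasibility problems*, SIAM Rev., 38 (1996), 367–426.
4. S.G. Bobkov and M. Ledoux, *From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities*, Geom. Funct. Anal., 10 (2000), 1028–1052.
5. C. Borell, *Convex measures on locally convex spaces*, Ark. Mat., 12 (1974), 239–252.
6. B. Carl, *Entropy numbers, s-numbers, and eigenvalue problems*, J. Funct. Anal., 41 (1981), 290–306.
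7. Y. Censor and T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms, 8 (1994), 221–239.
8. N. Cesa-Bianchi, A. Conconi and C. Gentile, *A second-order perceptron algorithm*, SIAM J. Comput., 34 (2005), 640–668.
9. T. Figiel, J. Lindenstrauss and V.D. Milman, *The dimension of almost spherical sections of convex bodies*, Acta Math., 139 (1977), 53–94.
10. R. Gilad-Bachrach, A. Navot and N. Tishby, *Bayes and Tukey meet at the center point*, in: Learning Theory (COLT 2004), Lecture Notes in Comput. Sci. 3120, Springer, 2004, 549–563.
11. Y. Gordon, H. König and C. Schütt, *Geometric and probabilistic estimates for entropy and approximation numbers of operators*, J. Approx. Theory, 49 (1987), 219–239.
12. B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math., 10 (1960), 1257–1261.
13. A.Yu. Levin, *On an algorithm for the minimization of convex functions*, Soviet Math. Dokl., 6 (1965), 286–290.
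14. B. Maurey, *Some deviation inequalities*, Geom. Funct. Anal., 1 (1991), 188–197.
15. V.D. Milman and G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*, Lecture Notes in Math. 1200, Springer, 1986.
16. A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
17. D.J. Newman, *Location of the maximum on unimodal surfaces*, J. ACM, 12 (1965), 395–398.
18. G.N. Ogwo, T.O. Alakoya and O.T. Mewomo, *Inertial iterative method with self-adaptive step size for finite family of split monotone variational inclusion and fixed point problems in Banach spaces*, Demonstr. Math., 55 (2022), doi:10.1515/dema-2022-0005.
19. O.K. Oyewole, L.O. Jolaoso, O.T. Mewomo and S.H. Khan, *Convergence theorem for split feasibility problem, equilibrium problem and zeroes of sum of monotone operators*, Bol. Soc. Paran. Mat. (3s.), 41 (2023), 1–18.
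20. N. Petrot, M. Suwannaprapa and V. Dadashi, *Convergence theorems for split feasibility problems on a finite sum of monotone operators and a family of nonexpansive mappings*, J. Inequal. Appl., 2018 (2018), Art. 205.
21. G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.
22. R.T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc., 149 (1970), 75–88.
23. Y. Shehu, *Convergence results of forward-backward algorithms for sum of monotone operators in Banach spaces*, Results Math., 74 (2019), Art. 138.
24. J.W. Siegel and J. Xu, *Optimal convergence rates for the orthogonal greedy algorithm*, IEEE Trans. Inform. Theory, 68 (2022), 3354–3361.
25. W. Takahashi, *The split common fixed point problem and the shrinking projection method in Banach spaces*, J. Convex Anal., 24 (2017), 1015–1028.
26. W. Takahashi and K. Zembayashi, *Strong and weak convergence theorems for equilibrium problems and relatively nonexpansive mappings in Banach spaces*, Nonlinear Anal., 70 (2009), 45–57.
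27. P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., 38 (2000), 431–446.
28. M.O. Uba, *A viscosity-Halpern hybrid scheme for countable families of equilibrium and variational inequality problems*, arXiv:2606.03088 (2026).
29. H.K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal., 16 (1991), 1127–1138.
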